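# Robust LP with Right-Hand Side Uncertainty: A Classification of the Tractable Row Types

Claude

*Autonomous unpublished manuscript*

**Keywords.** Robust linear programming, multi-stage recourse, extended formulations, complexity dichotomy, robust PERT scheduling

**Abstract**

Two-stage robust linear programs in which at most $\Gamma$ right-hand sides deviate are hard in general, but Minoux showed that the case of PERT scheduling is polynomial. We determine which other kinds of recourse constraints share this property. Fix any finite set of row types, a type being the list of nonzero recourse coefficients of a row, and always allow bounds on the variables. A simple sign condition decides the matter. If it holds, the fully adjustable problem has an exact LP formulation of polynomial size for every fixed number of stages. If it fails, two-stage feasibility is coNP-complete, and exact formulations need $2^{\Omega(\sqrt m)}$ inequalities on some instances with $m$ rows.

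When the sign condition holds and the number of stages is part of the input, a second invariant appears: the rank of a multiplicative group of coefficient ratios. Exact polynomial-size formulations exist if and only if this rank is 0. For bounded recourse, a constraint violation of at most $\varepsilon$ can be guaranteed with size polynomial in $\log(1/\varepsilon)$ in rank 1, and polynomial in $1/\varepsilon$ in every rank. From rank 2 on, high accuracy is PSPACE-hard, provided that PERT rows are allowed, two-variable rows of mixed sign can be reversed, and each stage may have a list of scenarios.

## 1 Introduction

Robust counterparts of linear programs are of two kinds. In static models, such as those of Soyster (1973) and Bertsimas and Sim (2004), all decisions precede the observation of the data, and the counterpart is again an LP of moderate size. In adjustable models (Ben-Tal et al., 2004), some decisions may wait. This is less conservative, but tractability is usually lost.

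Minoux (2007) studied the two-stage model with uncertainty in the right-hand side (RHS) only. He expressed robust feasibility through the extreme rays of a Farkas cone and observed that, in PERT scheduling, these rays are paths. A dynamic program then handles the case where at most $\Gamma$ durations deviate. He closed by suggesting further applications, in particular to inventory and resource allocation.

Later work has produced hardness results and separate tractable cases. The general problem is strongly NP-hard (Minoux, 2011); see Poss et al. (2026) for the complexity of many general variants. Atamtürk and Zhang (2007) proved hardness for flows in bipartite networks and tractability for arborescences. Bendotti et al. (2021) use the PERT recursion in formulations of richer scheduling problems.

Less is known with many stages. Affine policies are optimal for certain systems with a one-dimensional state (Bertsimas et al., 2010). Difference constraints with interval uncertainty and no budget admit polynomial feasibility tests (Gerber et al., 1995; Morris and Muscettola, 2005). Fourier–Motzkin elimination applies in general (Zhen et al., 2018), without a polynomial bound on its output.

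In this paper we classify all finite sets of row types, in the manner of Schaefer's (1978) theorem on Boolean constraints. To our knowledge no such classification was available for robust LP. Two restrictions apply throughout. A deviation affects a single row, so that correlations between rows enter only through explicit scenario lists. A recourse cost counts as a row and must be of an allowed type.

Some ingredients have clear precedents. The path-and-cycle structure of systems with two variables per inequality goes back to Shostak (1981) and Aspvall and Shiloach (1980). Our tractable sign patterns resemble the 2-SAT and implicative hitting set classes of Boolean constraints (Khanna et al., 2001). Other borrowed tools are credited where they are used.

Section 2 states the classification. Section 3 proves its positive parts, and Sections 4 and 5 prove the lower bounds. Applications are given in Section 6.

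## 2 Robust LP models with prescribed row types

### 2.1 The decision model

A first-stage decision $y$ is followed by $T$ recourse stages, so that $T=1$ is the two-stage model. There are $n$ continuous recourse variables $z=(z^1,\dots,z^T)$ and $m$ rows, partitioned into $E_1,\dots,E_T$. A row $r\in E_t$ involves only $z^1,\dots,z^t$ and reads

$$G_r\cdot z\le \beta_r^\omega-\Delta_r u_r,\qquad \Delta_r\ge0,\quad u_r\in\{0,1\}.\tag{1}$$

Two things are revealed just before $z^t$ is chosen:

- a *mode* $\omega$ from an explicit list $\Omega_t$, which selects the nominal RHS of the stage;
- the set $S\subseteq E_t$ of *deviating* rows, those with $u_r=1$.

Each mode has a cost $c_\omega\in\{0,1\}$, and every stage has a mode of cost 0. A *history* is a sequence $(\omega_1,S_1),\dots,(\omega_t,S_t)$ whose *weight* $\sum_j(c_{\omega_j}+|S_j|)$ is at most a given integer $\Gamma\le m+T$. A *policy* assigns a value of $z^t$ to every history of length $t$, for each $t$, in such a way that (1) always holds.

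With one mode per stage we speak of a *Hamming instance*. For $T=1$ this is Minoux's model with a scaled Hamming ball.

Let $Y$ be the set of vectors $\beta$ for which a policy exists. The robust problem is

$$\max\{f\cdot y:\ y\in X,\ b-Fy\in Y\},\tag{2}$$

with no restriction on $F$. An *exact formulation* is a rational linear system whose projection on $\beta$ is $Y$. It turns (2) into an ordinary LP when $X$ is a polyhedron.

We also consider approximate formulations. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and $M$ and $1/\varepsilon$ are positive integers. Let $Y_M$ be the set of $\beta$ admitting a policy with all $|z_v|\le M$. Let $Y^\varepsilon$ be the set of $\beta$ admitting a policy once each row is relaxed by $\varepsilon\|G_r\|$. An *$(\varepsilon,M)$-formulation* is a linear system whose projection lies between $Y_M$ and $Y^\varepsilon$. Such a system solves the *gap problem* of distinguishing $\beta\in Y_M$ from $\beta\notin Y^\varepsilon$.

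### 2.2 The classification

The *type* of a row is the list of nonzero entries of $G_r$, up to order and positive scaling. Rows with one entry are *bounds* and are always allowed. Any other type is one of the following:

- a *link* $(g,-1)$ with $g>0$, whose *gain* is $g$;
- a *packing* type, with all entries positive;
- a *covering* type, with all entries negative;
- a *mixed* type, with at least three entries and both signs.

PERT rows are the links of gain 1.

Let $L$ be a finite set of types. We call $L$ **wild** if it contains a mixed type, or if it contains both a packing and a covering type, one of which has at least three entries. Otherwise $L$ is **tame**.

The *gain group* $H$ of a tame $L$ is the multiplicative group generated by the gains of its links. If $L$ contains both packing and covering types, we also include the ratio of the two entries of each of these among the generators. Let $\rho$ be the rank of $H$. For example, the gains $\{1\}$, $\{2,1/4\}$ and $\{2,1/3\}$ give ranks 0, 1 and 2.

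Finally, $L$ is *reversible* if it contains $(1,-1)$ and the gains of its links are closed under inversion.

**Theorem 1.** *Let $L$ be a finite set of types. Consider instances whose rows are bounds or have their type in $L$, and let $N$ denote the encoding length. Constants and exponents may depend on $L$.*

*(a) Suppose $L$ is wild. For two-stage Hamming instances, deciding whether $\beta\in Y$ is coNP-complete, and the gap problem is coNP-hard with $M/\varepsilon$ polynomially bounded. For arbitrarily large $m$, some such instance needs $2^{\Omega(\sqrt m)}$ inequalities in every exact formulation.*

*(b) Suppose $L$ is tame. An exact formulation can be built in time $N^{O(T)}$. An $(\varepsilon,M)$-formulation can be built in time polynomial in $N$ and $M/\varepsilon$.*

*(c) Suppose $L$ is tame. If $\rho=0$, an exact formulation can be built in time polynomial in $N$. If $\rho\ge1$, there are Hamming instances with $O(T)$ rows and coefficients from a fixed finite set whose exact formulations all have encoding length $2^{\Omega(T)}$.*

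*(d) Suppose $L$ is tame. If $\rho\le1$, an $(\varepsilon,M)$-formulation can be built in time polynomial in $N$ and $\log(M/\varepsilon)$. If $\rho\ge2$ and $L$ is reversible, the gap problem is PSPACE-hard when $M$ and $\varepsilon$ are written in binary and stages may have several modes.*

The size lower bounds in (a) and (c) need no complexity assumption.

The substitution $z\mapsto-z$, which we call *mirroring*, exchanges packing and covering types and inverts gains. It preserves every assertion of the theorem.

## 3 A linear system for tame row types

Let $q\ge2$ bound the number of entries of a type in $L$. After mirroring, a tame $L$ falls into one of two cases. In the *binary case* it contains both packing and covering types, so all its types have at most two entries. In the *packing case* it contains only links and packing types.

### 3.1 The extreme rays of the Farkas cone

Let $\Phi$ be a set of positive reals that contains 1 and is closed under inversion. Write $\Phi^j$ for the set of products of $j$ of its elements, and $e_v$ for the unit vector of variable $v$. Define $K(\Phi)$ as the set of nonnegative multiples of the following vectors:

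- in the binary case, $\pm e_v$ and $\pm\gamma e_v\pm e_w$ with $\gamma\in\Phi$;
- in the packing case, $\pm e_v$, the vectors $\gamma e_v-e_w$ with $\gamma\in\Phi$, and the vectors $\sum_j\gamma_ja_je_{v_j}$, where $a$ is a packing type of $L$, $\gamma_j\in\Phi\cup\{0\}$, and the $v_j$ need not be distinct.

Let $W$ be a set of variables. A nonempty family of vectors is a *circuit for $W$* if their restrictions to $W$ sum to zero and every proper subfamily of these restrictions is linearly independent. Each extreme ray of the Farkas cone that eliminates $W$ gives a circuit, once the rows are scaled by their multipliers. To *merge* two vectors is to replace them by their sum. Merging turns a circuit into a circuit.

The next result takes the place of the correspondence between extreme rays and paths in PERT.

**Proposition 1.** *Consider a circuit for $W$ whose members lie in $K(\Phi)$. Its sum lies in $K(\Phi^{n+1})$. Moreover, at most $n$ merges reduce it to at most $2q+1$ vectors, and every vector created along the way lies in $K(\Phi^{n+1})$.*

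**Proof.** At any point of the process, let $s$ be the number of vectors and $V$ the set of variables of $W$ occurring in them. Let $d(v)$ be the number of vectors containing $v$. The circuit property gives $s\le|V|+1$, and $d(v)\ge2$ for $v\in V$.

In the packing case, call a vector a *hub* if it is nonnegative and has at least two nonzero entries. In this case each vector has at most one negative entry, and each $v\in V$ is negative in some vector. So at least $|V|$ vectors have a negative entry, and there is at most one hub. In the binary case no vector is called a hub.

As long as some $v\in V$ has $d(v)=2$ and does not occur in a hub, merge the two vectors containing $v$. The variable $v$ cancels, so the result has at most two nonzero entries. If it has two, their absolute ratio is a product of the ratios of the merged vectors or of their inverses. In the packing case the two entries also have opposite signs. The circuit started with at most $n+1$ members, so every created vector lies in $K(\Phi^{n+1})$.

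When merging stops,
$$\sum_{v\in V}d(v)\le2(s-1)+q\le2|V|+q.$$
Hence at most $q$ variables have $d(v)\ge3$. All other variables of $V$ occur in the hub. Thus $|V|\le2q$ and $s\le2q+1$.

It remains to examine the total sum $\lambda$. Suppose first that there is no hub. Let $o$ be the number of nonzero entries outside $W$ in the final family. Then
$$3|V|+o\le2s\le2|V|+2.$$
Either $V$ is empty and $\lambda$ is the only remaining vector, or $o\le1$ and $\lambda$ has at most one nonzero entry. In both cases $\lambda\in K(\Phi^{n+1})$.

Suppose now that there is a hub $\lambda_0$, and return to the original circuit. Its other members are in bijection with $V$. The member for $v$ is a positive multiple of $-e_v$ or of $\gamma_ve_{\sigma(v)}-e_v$, with $\gamma_v\in\Phi$.

Define a linear map $\pi$ that fixes $e_x$ for $x\notin V$. For $v\in V$, follow $v,\sigma(v),\sigma^2(v),\dots$. If this sequence reaches a variable $x\notin V$, put $\pi(e_v)=\gamma e_x$, where $\gamma\in\Phi^n$ is the product of the factors met. If it stops or cycles, put $\pi(e_v)=0$. Then $\pi$ annihilates every member except the hub. Therefore $\lambda=\pi(\lambda)=\pi(\lambda_0)\in K(\Phi^{n+1})$. ∎

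### 3.2 The system

Let $\Lambda$ be a finite set of nonzero vectors containing all $G_r$ and all $\pm e_v$. Let $\Lambda_t$ consist of its members that involve only $z^1,\dots,z^t$.

For $\omega\in\Omega_t$, $\lambda\in\Lambda_t$ and integers $i,k\ge0$ with $c_\omega+i+k\le\Gamma$, introduce a variable $p_\omega(\lambda,i,k)$. It represents an upper bound on $\lambda\cdot z$ that can be forced by $i$ deviations in the current stage, with $k$ units of budget left for later stages.

Whenever the variables concerned exist, impose

$$p_\omega(G_r,0,k)\le\beta^\omega_r,\qquad p_\omega(G_r,1,k)\le\beta^\omega_r-\Delta_r\qquad(r\in E_t),\tag{3}$$

$$p_{\omega'}(\lambda,0,c_\omega+i+k)\le p_\omega(\lambda,i,k)\qquad(\omega'\in\Omega_{t-1},\ \lambda\in\Lambda_{t-1}).\tag{4}$$

In addition, consider each choice of $\omega$, $k$, $1\le s\le2q+1$, vectors $\lambda,\lambda_1,\dots,\lambda_s\in\Lambda_t$ and integers $i\ge i_1+\dots+i_s$. For each such choice introduce a separate vector of variables $\zeta$, and impose

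$$\lambda\cdot\zeta\ge p_\omega(\lambda,i,k),\qquad \lambda_j\cdot\zeta\le p_\omega(\lambda_j,i_j,k)\quad(j=1,\dots,s).\tag{5}$$

The *boxed* system also requires $\|\zeta\|_\infty\le M$ for every $\zeta$. Both systems have size polynomial in $N$ and in the encoding lengths of $\Lambda$ and $M$.

**Proposition 2.** *If $\beta\in Y$, then (3)–(5) has a solution. If $\beta\in Y_M$, the boxed system has a solution.*

**Proof.** Fix a policy, and write $z(\xi)$ for its decisions along a history $\xi$. Given $\omega\in\Omega_t$, $k$ and $S\subseteq E_t$, let $\Xi(S)$ be the set of histories of length $t$ and weight at most $\Gamma-k$ that have $\omega_t=\omega$ and $S_t\supseteq S$. This set is nonempty when $c_\omega+|S|+k\le\Gamma$. Put
$$p_\omega(\lambda,i,k)=\min_{S\subseteq E_t,\ |S|\le i}\ \max_{\xi\in\Xi(S)}\lambda\cdot z(\xi).$$

Taking $S=\emptyset$ and $S=\{r\}$ gives (3).

For (4), consider a history of length $t-1$ and weight at most $\Gamma-c_\omega-i-k$. For every $S$ with $|S|\le i$, its extension by $(\omega,S)$ lies in $\Xi(S)$, and the extension does not change $\lambda\cdot z$.

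For (5), let $S^j$ attain the minimum defining $p_\omega(\lambda_j,i_j,k)$, and let $S=\bigcup_jS^j$, so that $|S|\le i$. Choose $\xi\in\Xi(S)$ maximizing $\lambda\cdot z(\xi)$. Since $\xi$ lies in every $\Xi(S^j)$, the vector $\zeta=z(\xi)$ satisfies (5). It lies in the box if the policy does. ∎

For the converse, $\Lambda$ must be rich enough. Take sets $\Phi_T,\dots,\Phi_0$ as in Section 3.1 with $\Phi_t^{n+1}\subseteq\Phi_{t-1}$. Put $K_t=K(\Phi_t)$, and assume that all rows lie in $K_T$.

We say that $\Lambda$ is a *$\delta$-net* if, for every $t$ and $\lambda\in K_t$, there is a nonnegative multiple $\tilde\lambda$ of a member of $\Lambda\cap K_t$ with
$$\operatorname{supp}\tilde\lambda\subseteq\operatorname{supp}\lambda,\qquad\|\tilde\lambda\|\le\|\lambda\|,\qquad\|\lambda-\tilde\lambda\|\le\delta\|\lambda\|.$$

**Proposition 3.** *If $\Lambda$ is a 0-net and (3)–(5) has a solution, then $\beta\in Y$. If $\Lambda$ is a $\delta$-net with $\delta=\varepsilon/(2T(n+2)M)$ and the boxed system has a solution, then $\beta\in Y^\varepsilon$.*

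**Proof.** We treat both assertions together. In the first, all error terms below vanish and the box is not used.

Put $\eta_t=2t(n+2)\delta M\le\varepsilon$. We build a policy stage by stage. Suppose that $(\omega,S)$ has just been revealed in stage $t$, that $i=|S|$, and that $k$ units of budget remain. We choose $z^t$ to satisfy

$$\begin{aligned}G_r\cdot z&\le\beta_r^\omega-\Delta_ru_r+\eta_t\|G_r\|&&(r\in E_t),\\ \lambda\cdot z&\le p_\omega(\lambda,0,k)+\eta_t\|\lambda\|&&(\lambda\in\Lambda_t\cap K_t).\end{aligned}\tag{6}$$

We must show that this is possible. Let $x$ denote the earlier decisions, which satisfy (6) for stage $t-1$ with remaining budget $c_\omega+i+k$. In the boxed system, (5) shows that every variable $p$ attached to $\pm e_v$ is at most $M$. Hence $\|x\|_\infty\le2M$ there.

Suppose (6) has no solution. By Farkas' lemma, positive multiples of some of its rows form a circuit for the variables of stage $t$, whose sum $\lambda$ satisfies
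$$\lambda\cdot x>B+\eta_tA.\tag{7}$$
Here $A$ is the sum of the norms of the members of the circuit, and $B$ is the corresponding combination of the right-hand sides without their $\eta_t$ terms.

For a multiple $a\lambda'$ of $\lambda'\in\Lambda_t$, abbreviate $a\,p_\omega(\lambda',j,k)$ by $p(a\lambda',j)$. For the original members $v$ of the circuit take $\tilde v=v$. For the sums arising in Proposition 1, which lie in $K_{t-1}$, take the approximation supplied by the net.

Let $v=v_1+\dots+v_s$ with $s\le2q+1$, and let $j\ge j_1+\dots+j_s$. The corresponding vector $\zeta$ in (5) gives
$$p(\tilde v,j)\le\sum_lp(\tilde v_l,j_l)+\Big(\tilde v-\sum_l\tilde v_l\Big)\cdot\zeta\le\sum_lp(\tilde v_l,j_l)+2\delta M\sum_l\|v_l\|.\tag{8}$$
This includes the case $v=0$.

Give the index 1 to each member of the circuit that comes from a deviating row, and the index 0 to the others. These indices sum to at most $i$. By (3), the associated values of $p$ sum to at most $B$. Apply (8) to each merge of Proposition 1, adding the indices, and then once to the final family. This yields
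$$p(\tilde\lambda,i)\le B+2(n+1)\delta MA.$$

The vector $\tilde\lambda$ is zero or a multiple of a member of $\Lambda_{t-1}\cap K_{t-1}$. By (4) and the previous instance of (6),
$$\tilde\lambda\cdot x\le p(\tilde\lambda,i)+\eta_{t-1}A.$$
This is trivial if $\tilde\lambda=0$, as happens for $t=1$. Finally, $(\lambda-\tilde\lambda)\cdot x\le2\delta MA$. Together these bounds give $\lambda\cdot x\le B+\eta_tA$, contradicting (7). ∎

**Remark 1.** The proof describes the policy. Once the formulation has been solved, each decision $z^t$ is found by solving the linear system (6).

### 3.3 Choosing the directions

The positive assertions of Theorem 1 follow from three choices of $\Lambda$. In each we add the vectors $G_r$ and $\pm e_v$.

***Case 1:*** *exact formulations.* Let $\Phi_T$ consist of 1, the generators of $H$ and their inverses, and put $\Phi_{t-1}=\Phi_t^{n+1}$. With $d$ generators, commutativity gives $|\Phi_0|\le(2(n+1)^T+1)^d$. Each element of $\Phi_0$ has $O((n+1)^T)$ bits. Taking one vector on each ray of $K_0$ gives a 0-net of encoding length $N^{O(T)}$.

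If $\rho=0$, every $\Phi_t$ equals $\{1\}$, and $K_0$ has $O(n^q)$ rays for every $T$.

***Case 2:*** *rank at most one.* Let every $\Phi_t$ be the cyclic group $H$. A vector of $K(H)$ can be written as a sum of at most $q$ terms without cancellation. Each term carries a factor from $H$, and we may scale so that the largest factor is 1. Delete the terms whose factor is below $\kappa\delta$, for a small constant $\kappa$ depending on $L$. Only $O(\log(1/\delta))$ possible factors remain. This gives a $\delta$-net with $(n\log(1/\delta))^{O(q)}$ members, each entry having $O(\log(1/\delta))$ bits.

***Case 3:*** *arbitrary rank.* Let every $\Phi_t$ be the set of all positive reals. Scale a vector to norm 1 and round each entry toward zero, to a multiple of $\delta/q$. This gives a $\delta$-net with $(nq/\delta)^{O(q)}$ members.

**Remark 2.** Case 3 uses only the sign patterns, so it applies to arbitrary rational coefficients. Exact solvability does not extend that far, even for links and two stages.

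To see this, take an instance of the NP-complete Subset Product problem (Garey and Johnson, 1979), with integers $a_1,\dots,a_\nu\ge2$ and target $P\ge1$. Put $\eta=1/(2\prod_i a_i)$ and $\Gamma=\nu$, and impose
$$z_i\ge z_{i-1}-1+u_i,\qquad z_i\ge a_iz_{i-1}-1+u_i',\qquad Pz_0\ge z_\nu+\eta.$$
If some index $i$ has no deviation, take $z_j=\eta a_1\cdots a_j$ for $j<i$ and $z_j=0$ for $j\ge i$. Otherwise each index has exactly one deviation, and the deviating rows imply $z_\nu\ge P'z_0$ for a subset product $P'$. If $P'=P$, the system is infeasible. If not, take $z_0=\eta\operatorname{sign}(P-P')$ and satisfy the deviating rows with equality. Thus a policy exists exactly when no subset has product $P$.

## 4 Wild row types

We prove Theorem 1(a). Membership in coNP is clear: guess the deviating rows and check that the resulting LP is infeasible.

After mirroring, a wild $L$ can express an *adder*
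$$ax+bx'-w\le\beta$$
with fixed $a,b>0$ and arbitrary $\beta$. If $L$ has a mixed type, we may assume it has two positive entries and a negative one, and we fix its other variables to 0 by bounds. Otherwise we may assume that $L$ has a packing type with at least three entries, together with a covering type. These give rows $a'x+b'x'+v\le c\beta$ and $-v-cw\le0$. Eliminating $v$ leaves an adder.

Let $\mathcal E$ be a family of subsets of a ground set $I$. For $i\in I$, impose the uncertain bound $x_i\ge u_i$. All other rows will have $\Delta_r=0$. For $e\in\mathcal E$ and a parameter $d_e\in[0,a]$, impose
$$w_e\ge0,\qquad w_e\ge a(x_i-1)+d_e\quad(i\in e).$$
The latter rows are adders with $x'=0$. The least feasible $w_e$ is $d_e$ if a member of $e$ deviates, and 0 otherwise.

Feed the $w_e$ into a balanced binary tree of adders with RHS 0, and bound the root by $\theta$. A policy exists if and only if
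$$\sum_{e:\ e\cap S\ne\emptyset}\alpha_ed_e\le\theta\qquad\text{for all }S\subseteq I\text{ with }|S|\le\Gamma.\tag{9}$$
Each $\alpha_e$ is a product of $O(\log|\mathcal E|)$ factors $a$ or $b$. The parameters $d_e$ and $\theta$ enter only through the RHS.

**Hardness.** Let $\mathcal E$ be the edge set of a graph. Put $d_e=a$ and $\theta=a(\sum_e\alpha_e-\min_e\alpha_e)$. Then (9) fails exactly when the graph has a vertex cover of size at most $\Gamma$.

In that event the violation is $a\min_e\alpha_e$, which is at least an inverse polynomial. The tree has logarithmic depth, so the least feasible values are polynomially bounded. For the same reason, relaxing the rows lowers the root by at most $\varepsilon$ times a polynomial. This proves both hardness assertions.

**Size.** We use the unique disjointness matrix, as in Fiorini et al. (2015), and two known facts.

- If a polyhedron has a formulation with $R$ inequalities, every matrix of slacks between valid inequalities and points of the polyhedron has nonnegative rank at most $R+1$ (Yannakakis, 1991).
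- The matrix $(1-|A\cap B|)^2$, indexed by subsets of $\{1,\dots,\nu\}$, has nonnegative rank at least $1.5^\nu$ (Kaibel and Weltge, 2015).

Take $I=\{1,\dots,2\nu\}$ and $\Gamma=\nu$, and let $\mathcal E$ consist of all singletons and pairs. Then $m=O(\nu^2)$. For $A\subseteq\{1,\dots,\nu\}$ put
$$f_A(S)=(1-|A\cap S|)^2+2\nu(\nu-|S|).$$
This is nonnegative for $|S|\le\nu$. In terms of the indicator vector $u$ of $S$,
$$f_A(S)=1+2\nu^2-2\nu\sum_{i\in I}u_i+(2|A|-3)\sum_{i\in A}u_i-2\sum_{\{i,j\}\subseteq A}\max(u_i,u_j),$$
where the last sum runs over pairs of distinct elements.

The total coefficient of each $u_i$ is negative. So, for one sufficiently small $\kappa>0$ and every $A$, the function $\kappa f_A$ is the slack of (9) at an admissible choice of $(d,\theta)$. This choice defines a point $\beta^A\in Y$.

For $B\subseteq\{1,\dots,\nu\}$, add elements larger than $\nu$ to obtain a set $S_B$ of size $\nu$. The slack of its inequality at $\beta^A$ is $\kappa(1-|A\cap B|)^2$.

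Restricting a formulation of $Y$ to admissible $(d,\theta)$ adds only $O(\nu^2)$ inequalities. Every formulation therefore has at least $1.5^\nu-O(\nu^2)$ inequalities. ∎

## 5 The effect of a long horizon

We first express the gain group through links. In the binary case, rows $ax+v\le b\beta$ and $-bw-v\le0$ simulate a link of gain $a/b$, with $v$ chosen in the stage of these rows. Reordering the entries of the two types gives all gains $a^{\pm1}b^{\pm1}$.

The gains of actual and simulated links thus generate a group that contains the square of each generator of $H$, and so has rank $\rho$. We use simulated links freely below.

### 5.1 Positive rank excludes exact formulations of polynomial size

Suppose $\rho\ge1$. After mirroring, a link of gain $g<1$ is available.

We define systems $D_i$ with two *ports* $(x,w)$, which are variables chosen earlier. The system $D_0$ is one stage containing the row $w\ge gx$. In $D_i$, a variable $v$ is chosen in a first stage. The next stage has variables $x',w'$ and rows
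$$x'\ge gx-1+u,\qquad x'\ge gv,\qquad v\ge gw',\qquad w\ge gw'-1+u'.$$
It is followed by $D_{i-1}$ with ports $(x',w')$. Put $\gamma_0=g$ and $\gamma_i=(g^2\gamma_{i-1})^2$.

**Proposition 4.** *Suppose $D_i$ is entered with remaining budget $k$. For $x\in[0,1]$, the following port values admit a policy:*

1. *$(x,x)$, for every $k$;*
2. *$(x,0)$, if $k<i$;*
3. *$(x,\gamma_ix)$, if $k\le i$.*

*If $k\ge i$, all real port values that admit a policy satisfy $w\ge\gamma_ix$.*

**Proof.** For assertion 1, set every variable to $x$. The other assertions are clear for $i=0$, and we use induction.

For assertion 2, take $v=0$. If $u=0$, choose $(x',w')=(0,0)$ and use assertion 1. If $u=1$, choose $(x,0)$, which is allowed because the remaining budget is below $i-1$.

For assertion 3, write $\gamma=\gamma_{i-1}$ and take $v=g^2\gamma x$. Respond as follows.

| $(u,u')$ | $(x',w')$ | assertion used for $D_{i-1}$ |
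|---|---|---|
| $(0,0)$ | $(v,v)$ | 1 |
| $(1,0)$ | $(gx,\gamma gx)$ | 3 |
| $(0,1)$ | $(gv,\gamma gv)$ | 3 |
| $(1,1)$ | $(x,0)$ | 2 |

Finally let $k\ge i$. The outcome $(1,0)$ forces $v\ge g^2\gamma x$, and the outcome $(0,1)$ forces $w\ge g^2\gamma v$. Since $v$ is chosen beforehand, both inequalities hold, and so $w\ge\gamma_ix$. ∎

Precede $D_i$ by a stage with the bounds $x\ge1$ and $w\le\theta$, and take $\Gamma=i$. The least feasible $\theta$ is $\gamma_i$, and $0<\gamma_i\le g^{2^i}$. This number needs $2^{\Omega(i)}$ bits.

The optimal value of an LP has encoding length polynomial in that of the LP. Since $T=2i+2$, the lower bound in Theorem 1(c) follows.

### 5.2 Rank two gives PSPACE-hardness

Suppose $L$ is reversible and $\rho\ge2$. Then we have PERT rows, and links with multiplicatively independent gains $g<1<h$. Nothing else about $L$ will be used.

Products of $g$ and $h$ come very close to 1. Composing maps close to the identity approximately adds their displacements. In this way a long horizon can add two functions, although no single row adds two variables.

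***Step 1:*** *evaluating a program of maps.* A *map program* is a list $F_1,\dots,F_s$ of functions on $\mathbb R$. Each is $x\mapsto gx$, $x\mapsto hx$, a rational translation, or the maximum or composition of two earlier functions. All of them are nondecreasing.

Assume that each function is used by $F_s$, and that all their Lipschitz constants are bounded by a constant depending only on $g$ and $h$. Then all values arising in the recursive evaluation of $F_s(0)$ are bounded in absolute value by an integer $M_0$ with polynomially many bits.

Create one stage for each function, in the order $F_s,\dots,F_1$, and put $\Gamma=0$. The stage of $F_i$ has variables $x_i,w_i$.

- If $F_i$ is elementary, impose $w_i\ge F_i(x_i)$.
- If $F_i=\max(F_j,F_l)$, declare $(x_i,w_i)$ to be a *call* of both $F_j$ and $F_l$.
- If $F_i=F_j\circ F_l$, add a variable $v_i$. Declare $(x_i,v_i)$ a call of $F_l$ and $(v_i,w_i)$ a call of $F_j$.

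For $j<s$, the stage of $F_j$ has one mode of cost 0 for each call of $F_j$. For each such call $(x,w)$ it has the rows $x_j\ge x$ and $w\ge w_j$. These two rows are relaxed by $2M_0$ in all modes except the mode of that call. Finally impose $x_s\ge0$ and $w_s\le\theta$.

If $F_s(0)\le\theta$, a policy is obtained by starting from $x_s=0$, copying the argument of each selected call, and evaluating exactly. Thus $\beta\in Y_M$ for some $M=O(M_0)$.

Conversely, every policy for the relaxed instance satisfies
$$w_i\ge F_i(x_i)-c^i\varepsilon$$
on all histories, for a constant $c$. This follows by induction on $i$, because each call can be selected later and the functions are nondecreasing with bounded Lipschitz constants. Hence, after enlarging $c$, the inequality $F_s(0)>\theta+c^{s+1}\varepsilon$ implies $\beta\notin Y^\varepsilon$.

***Step 2:*** *a hard problem about convex functions.* The subset-sum game asks whether
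$$\mathsf Q_\nu b_\nu\cdots\mathsf Q_1b_1:\quad\sum_ia_ib_i=a_0,$$
where $b_i\in\{0,1\}$, the $a_i$ are nonnegative integers written in binary, and each $\mathsf Q_i$ is $\forall$ or $\exists$. It is PSPACE-complete (Fearnley and Jurdziński, 2015). For a related encoding of alternation in a single counter, see Englert et al. (2021).

Choose the least $\ell$ with $2^\ell>a_0+\dots+a_\nu$. Define $\psi_0=0$ and
$$\psi_{j+1}(x)=\max\{\psi_j(x),\ \psi_j(x-2^j)+2^{j+1}x-4^j\}.$$
Then $\psi_\ell(x)=\max_{0\le i<2^\ell}(2ix-i^2)$, the maximum being over integers. Put
$$\varphi_0(x)=\max\{\psi_\ell(x),\ 2a_0x-a_0^2+1\},\qquad Q_0(x)=x^2.$$
At the integers of $[0,2^\ell)$, the difference $\varphi_0-Q_0$ is the indicator of $x=a_0$.

If $\mathsf Q_i=\forall$, put
$$\varphi_i(x)=\varphi_{i-1}(x)+\varphi_{i-1}(x+a_i),\qquad Q_i(x)=Q_{i-1}(x)+Q_{i-1}(x+a_i).$$
If $\mathsf Q_i=\exists$, put $Q_i(x)=Q_{i-1}(x+a_i)$ and
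$$\varphi_i(x)=\max\{\varphi_{i-1}(x)+Q_i(x)-Q_{i-1}(x),\ \varphi_{i-1}(x+a_i)\}.$$
In this case $Q_i-Q_{i-1}$ is affine, with integer coefficients and nonnegative slope.

The differences $\varphi_i-Q_i$ are thus added at universal quantifiers and maximized at existential ones. Let $\theta_0=Q_\nu(0)+2^{\nu'}$, where $\nu'$ is the number of universal quantifiers. Then $\varphi_\nu(0)=\theta_0$ if the formula is true, and $\varphi_\nu(0)\le\theta_0-1$ if it is false.

The function $\varphi_\nu$ has been built in a polynomial number $J$ of steps. Each step takes an integer affine function of nonnegative slope, or a maximum, a sum or an integer shift of earlier functions. Let $D\ge2$ bound all shifts, all Lipschitz constants and all values at 0, in absolute value. Such a $D$ with polynomially many bits is computed along the construction.

***Step 3:*** *a gain close to 1.* Put $C=5D^2(4D)^J$. We use the following case of Baker's theorem (Baker, 1975, Theorem 3.1). There is a constant $c'$, depending on $g$ and $h$, such that
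$$|a\ln g+b\ln h|\ge\max(2,|a|,|b|)^{-c'}$$
for all integer pairs $(a,b)\ne(0,0)$.

Consider the convergents $b/a$ of the irrational number $\ln(1/g)/\ln h$. By this bound, each denominator is at most polynomial in the preceding one. Take the first convergent from above with $a\ge8C\ln h$. Then $a$ and $b$ have $O(\log C)$ bits, and $\gamma=g^ah^b$ satisfies
$$C^{-O(1)}\le\ln\gamma\le1/(8C).$$
In polynomial time we can compute $a$, $b$ and a rational $\tau$ with $0<\tau\le1/(4C)$ and $|\ln\gamma-\tau|\le\tau^2$.

For an integer $0\le\sigma\le D$, the map $x\mapsto\gamma^\sigma x$ has a map program of polynomial length. Use repeated squaring through the exponent pairs $(\lfloor\sigma a/2^j\rfloor,\lfloor\sigma b/2^j\rfloor)$. The logarithm of each such gain is within $|\ln g|+\ln h$ of $\sigma\ln\gamma/2^j\in[0,1]$. So all gains in this program are bounded by a constant.

***Step 4:*** *replacing sums by compositions.* To each function $\varphi$ of Step 2 associate a map $F$ as follows.

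| function $\varphi$ | map $F$ |
|---|---|
| $\sigma x+\kappa$ | $\gamma^\sigma x+\tau\kappa$ |
| $\max(\varphi',\varphi'')$ | $\max(F',F'')$ |
| $\varphi'+\varphi''$ | $F'\circ F''$ |
| $\varphi'(x+d)$ | $F'(x+d)-d$ |

This is a map program of polynomial length. If $\varphi$ has largest slope $\sigma$, then $F$ has largest slope $\gamma^\sigma\le3$. So Step 1 applies.

We claim that the function built in the $j$th step satisfies
$$|F(x)-x-\tau\varphi(x)|\le C_j\tau^2(1+|x|),\qquad C_j=5D^2(4D)^j.\tag{10}$$
For affine functions this follows from $|\gamma^\sigma-1-\sigma\tau|\le5D^2\tau^2$. A maximum preserves the constant, and a shift multiplies it by at most $1+D$.

For a sum, put $x'=F''(x)$. By induction,
$$|x'-x|\le\tau(D+1)(1+|x|)\le1+|x|.$$
The two inherited errors total at most $3C_{j-1}\tau^2(1+|x|)$. Replacing $\tau\varphi'(x')$ by $\tau\varphi'(x)$ adds at most $D(D+1)\tau^2(1+|x|)$. This proves (10).

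The final map therefore satisfies $|F_s(0)-\tau\varphi_\nu(0)|\le\tau/4$. In Step 1 take $\theta=\tau(\theta_0-3/4)$, and choose $\varepsilon<\tau/(2c^{s+1})$ with polynomially many bits. A false formula gives $\beta\in Y_M$, and a true formula gives $\beta\notin Y^\varepsilon$. This proves the hardness assertion in (d) and completes the proof of Theorem 1. ∎

## 6 Applications

### 6.1 Scheduling and inventory

Give each task of a PERT network a starting date and a completion date, so that its duration occurs in one row. Minoux's problem is then a two-stage Hamming instance with $L=\{(1,-1)\}$.

By Theorem 1(c), an exact polynomial-size LP survives several simultaneous extensions. We may add maximal time lags, which create cycles. We may add upper limits on weighted sums of dates, with positive weight vectors from a fixed finite list. We may also reveal the durations over any number of stages in a prescribed order.

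Next consider a serial supply chain in which site $j+1$ supplies site $j$ and site 1 serves the demand $d_t$. Let $z_{jt}$ be the total stock at sites $1,\dots,j$ at the end of period $t$, with $z_{0t}=0$. The constraints are
$$0\le z_{jt}-z_{j,t-1}+d_t\le y_j,\qquad z_{jt}+d_t\le z_{j+1,t-1},$$
$$z_{jt}-z_{j-1,t}\le y'_j,\qquad z_{1,t-1}\ge d_t.$$
They express transport capacity, upstream availability, storage capacity and absence of shortage. The availability row is omitted at the last site. The capacities and initial stocks are first-stage decisions.

List the possible demands of each period as modes, with cost 1 for the non-nominal ones. All rows are bounds or links of gain 1. The fully adjustable design problem is therefore an LP of size polynomial in the numbers of sites, periods and listed demands.

### 6.2 Differences between row and column restrictions

The classification is not preserved by transposition. Rows with two entries $+1$ and $-1$ are tractable for every horizon. Columns of this form describe network flows, which are already hard with two stages (Atamtürk and Zhang, 2007). This agrees with Minoux's finding that LP duality does not carry over to the robust models.

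## 7 Conclusions

For every finite set of row types, the sign condition of Section 2.2 determines whether the two-stage model has exact LP formulations of polynomial size. For an unrestricted horizon, such formulations exist exactly when the gain group is also trivial. For reversible tame sets, and with scenario lists allowed, the rank of that group further separates polynomial dependence on $\log(M/\varepsilon)$ from PSPACE-hardness.

Two questions about high accuracy in rank at least 2 remain open here. The first concerns non-reversible sets, such as those whose gains are all at most 1. The second is whether hardness persists with a single mode per stage.

## References

[1] ASPVALL B., SHILOACH Y. (1980) A Polynomial Time Algorithm for Solving Systems of Linear Inequalities with Two Variables per Inequality, SIAM J. Comput., 9, pp. 827-845.

[2] ATAMTÜRK A., ZHANG M. (2007) Two-Stage Robust Network Flow and Design under Demand Uncertainty, Oper. Res., 55, pp. 662-673.

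[3] BAKER A. (1975) Transcendental Number Theory, Cambridge University Press.

[4] BEN-TAL A., GORYASHKO A., GUSLITZER E., NEMIROVSKI A. (2004) Adjustable Robust Solutions of Uncertain Linear Programs, Math. Prog., 99, pp. 351-376.

[5] BENDOTTI P., CHRÉTIENNE P., FOUILHOUX P., PASS-LANNEAU A. (2021) Dominance-Based Linear Formulation for the Anchor-Robust Project Scheduling Problem, arXiv:2106.12055.

[6] BERTSIMAS D., IANCU D.A., PARRILO P.A. (2010) Optimality of Affine Policies in Multistage Robust Optimization, Math. Oper. Res., 35, pp. 363-394.

[7] BERTSIMAS D., SIM M. (2004) The Price of Robustness, Oper. Res., 52, pp. 35-53.

[8] ENGLERT M., HOFMAN P., LASOTA S., LAZIĆ R., LEROUX J., STRASZYŃSKI J. (2021) A Lower Bound for the Coverability Problem in Acyclic Pushdown VAS, Inf. Process. Lett., 167, 106079.

[9] FEARNLEY J., JURDZIŃSKI M. (2015) Reachability in Two-Clock Timed Automata is PSPACE-Complete, Inf. Comput., 243, pp. 26-36.

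[10] FIORINI S., MASSAR S., POKUTTA S., TIWARY H.R., DE WOLF R. (2015) Exponential Lower Bounds for Polytopes in Combinatorial Optimization, J. ACM, 62, Article 17.

[11] GAREY M.R., JOHNSON D.S. (1979) Computers and Intractability, Freeman.

[12] GERBER R., PUGH W., SAKSENA M. (1995) Parametric Dispatching of Hard Real-Time Tasks, IEEE Trans. Comput., 44, pp. 471-479.

[13] KAIBEL V., WELTGE S. (2015) A Short Proof that the Extension Complexity of the Correlation Polytope Grows Exponentially, Discrete Comput. Geom., 53, pp. 397-401.

[14] KHANNA S., SUDAN M., TREVISAN L., WILLIAMSON D.P. (2001) The Approximability of Constraint Satisfaction Problems, SIAM J. Comput., 30, pp. 1863-1920.

[15] MINOUX M. (2007) Robust LP with Right-Handside Uncertainty, Duality and Applications, manuscript, University Paris-6.

[16] MINOUX M. (2011) On 2-Stage Robust LP with RHS Uncertainty: Complexity Results and Applications, J. Global Optim., 49, pp. 521-537.

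[17] MORRIS P., MUSCETTOLA N. (2005) Temporal Dynamic Controllability Revisited, Proc. AAAI, pp. 1193-1198.

[18] POSS M., KURTZ J., GOERIGK M., HENKE D. (2026) The Complexity Landscape of Robust (Integer) Linear Programming, arXiv:2608.21574.

[19] SCHAEFER T.J. (1978) The Complexity of Satisfiability Problems, Proc. STOC, pp. 216-226.

[20] SHOSTAK R. (1981) Deciding Linear Inequalities by Computing Loop Residues, J. ACM, 28, pp. 769-779.

[21] SOYSTER A.L. (1973) Convex Programming with Set-Inclusive Constraints and Applications to Inexact Linear Programming, Oper. Res., 21, pp. 1154-1157.

[22] YANNAKAKIS M. (1991) Expressing Combinatorial Optimization Problems by Linear Programs, J. Comput. Syst. Sci., 43, pp. 441-466.

[23] ZHEN J., DEN HERTOG D., SIM M. (2018) Adjustable Robust Optimization via Fourier–Motzkin Elimination, Oper. Res., 66, pp. 1086-1100.
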